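# The sets accepted by the AGP condition in monotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a variational inequality in $\mathbb R^n$ with a maximal monotone operator and smooth convex constraints. Gárciga Otero and Svaiter proved that the approximate gradient projection (AGP) condition holds at every solution, and that it is sufficient if the operator values along the approximating sequence are bounded. We determine what the condition says without this proviso: in every dimension, we characterize the pairs of sets that occur as the solution set and the set of AGP points. The AGP set is closed and star-shaped about every solution. Conversely, every closed star-shaped subset of a hyperplane is the AGP set of a problem with one linear constraint and a unique solution. The operator values along the sequences can be made to grow arbitrarily slowly.

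For solvable problems with semialgebraic data we prove that the AGP set is a finite union of convex sets. Every finite union of closed convex semialgebraic sets with a common point occurs, with two linear constraints and two additional variables.

**Keywords:** variational inequalities, maximal monotone operators, approximate gradient projection, star-shaped sets, semialgebraic sets.

## 1 Introduction

A sequential optimality condition describes the points to which an iterative method may converge while its stopping residual tends to zero. Such conditions hold at solutions without constraint qualifications. Their value as stopping criteria depends on which other points they accept, so it is natural to ask for a description of the whole accepted set.

The AGP condition was introduced in [10], where it was shown to characterize the minimizers of smooth convex programs. Gárciga Otero and Svaiter [8] extended it to variational inequalities. For continuous operators and convex constraints it is again a characterization. For maximal monotone operators they proved necessity, and they proved sufficiency for sequences with bounded operator values. Haeser and Schuverdt [9] later related AGP to approximate KKT conditions for continuous operators, and [1, 2] compare these conditions in smooth optimization. The boundedness assumption is automatic in those settings. We know of no description of the accepted set without it.

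This paper gives such a description for maximal monotone operators on $\mathbb R^n$ and convex, continuously differentiable constraints. We find five geometric restrictions on the solution set and the AGP set, and we prove that there are no others. The main restriction is that the segment from a solution to an AGP point consists of AGP points. The examples show that boundedness in the sufficiency theorem of [8] cannot be relaxed to any unbounded growth rate in terms of the infeasibility, even for uniquely solvable problems with one linear constraint.

Solvable semialgebraic problems are much more rigid. Their AGP set is convex if there is one constraint, and it is a finite union of convex sets in general. We prove a converse here too. For instance, a planar cross is the AGP set of a uniquely solvable semialgebraic problem. The region bounded by an astroid is the AGP set of a uniquely solvable problem, but of no solvable semialgebraic one.

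The restrictions are obtained from the resolvents of problems with relaxed constraints. Studying a sum of operators through resolvents of approximations is an idea of [6] and [3]. Convexity of the solution set is known from Passty [11] and Eckstein and Svaiter [7]; see [4, Corollary 3.7]. Bauschke, Boţ, Hare and Moursi asked whether the zero set of a sum of two maximal monotone operators can fail to be closed in finite dimension [4, Remark 3.12]. As a by-product, we find that it can be any convex $F_\sigma$ subset of a hyperplane.

Section 2 recalls the AGP condition and expresses it through resolvents. Section 3 contains the general classification and Section 4 the semialgebraic one. Section 5 shows that star-shapedness is lost if the condition is imposed only for negative values of its parameter.

## 2 AGP for maximal monotone operators

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone with domain $D$. Let $g=(g_1,\dots,g_p)$ have convex, continuously differentiable components, and suppose that $\Omega:=\{x\mid g(x)\le0\}$ is nonempty. Inequalities between vectors are componentwise. The solution set of $VIP(T,\Omega)$ is

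$$\mathcal S:=\{s\in\Omega\mid \exists v^*\in T(s):\ \langle v^*,z-s\rangle\ge0\ \ \forall z\in\Omega\}=(T+N_\Omega)^{-1}(0), \tag{1}$$

where $N_\Omega$ is the normal cone operator. For $\gamma\in[-\infty,0]$ put, as in [8, 10],

$$\Omega(x,\gamma):=\left\{z\ \middle|\ \begin{array}{rl} g_i(x)+\langle\nabla g_i(x),z-x\rangle\le0&\text{if }\gamma<g_i(x)<0,\\ \langle\nabla g_i(x),z-x\rangle\le0&\text{if }g_i(x)\ge0\end{array}\right\}$$

and $\rho(x,v,\gamma):=P_{\Omega(x,\gamma)}(x-v)-x$, where $P$ denotes orthogonal projection. Let $\mathcal A_\gamma$ be the set of $x^*\in\Omega$ for which there are sequences with

$$x^k\to x^*,\qquad v^k\in T(x^k),\qquad \rho(x^k,v^k,\gamma)\to0. \tag{2}$$

The points satisfying the AGP condition of [8] form the *AGP set* $\mathcal A:=\bigcap_\gamma\mathcal A_\gamma$. A diagonal argument shows that all these sets are closed.

**Theorem 2.1** ([8, Theorems 4.2 and 4.4])**.** *We have $\mathcal S\subseteq\mathcal A$. If $x^*\in\Omega$ satisfies (2) for some $\gamma$, with $\{v^k\}$ bounded, then $x^*\in\mathcal S$.*

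We use the following standard facts [12], [13, Chapter 12]. A monotone operator $M$ is maximal if and only if $I+M$ is onto. In that case $R=I-(I+M)^{-1}$ satisfies

$$\|Rz-Rz'\|^2\le\langle Rz-Rz',z-z'\rangle, \tag{3}$$

so it is nonexpansive. The closure $\overline D$ is convex and has the same interior as $D$, and $T$ is locally bounded on this interior. A sum of two maximal monotone operators is maximal if one domain meets the interior of the other.

Call a triple $(x,e,\lambda)$ *admissible* if

$$\lambda\in\mathbb R^p_+,\qquad \lambda_i=0\ \text{ whenever } g_i(x)<0,\qquad e-\sum_i\lambda_i\nabla g_i(x)\in T(x).$$

The next reformulation is known for single-valued operators [2, 9].

**Proposition 2.2.** *We have $\mathcal A=\mathcal A_0$. A point $x^*\in\Omega$ belongs to this set if and only if there are admissible triples with $x^k\to x^*$ and $e^k\to0$.*

*Proof.* Let $Q$ be the cone generated by the $\nabla g_i(x)$ with $g_i(x)\ge0$. Its negative polar is $\Omega(x,0)-x$. Moreau's decomposition therefore gives $\|\rho(x,v,0)\|=\min_{q\in Q}\|v+q\|$. Since $x\in\Omega(x,\gamma)\subseteq\Omega(x,0)$, we have $P_{\Omega(x,\gamma)}(x+q)=x$ for $q\in Q$. Hence $\|\rho(x,v,\gamma)\|\le\|\rho(x,v,0)\|$. $\square$

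For the rest of this section assume $\overline D\cap\Omega\ne\emptyset$, which holds whenever $\mathcal A\neq\emptyset$. For $t\in\mathbb R^p$ with $t>0$ define

$$\Omega_t:=\{x\mid g(x)\le t\},\qquad R_t:=I-(I+T+N_{\Omega_t})^{-1}.$$

Some point of $D$ satisfies $g<t$. Thus $T+N_{\Omega_t}$ is maximal monotone, and the normal cones of $\Omega_t$ are generated by the active gradients. Consequently, for every $z$ and $t$ there is an admissible triple with

$$e=R_tz,\qquad x=z-e,\qquad g(x)\le t,\qquad\langle\lambda,t-g(x)\rangle=0. \tag{4}$$

**Lemma 2.3.** *Let $(x,e,\lambda)$ be admissible. If $t>0$ and $g(x)\le t$, then*

$$\|R_t(x+e)-e\|^2\le\langle\lambda,t-g(x)\rangle. \tag{5}$$

*If $s\in\mathcal S$ and $v^*$ is as in (1), then*

$$0\le\langle\lambda,g(x)\rangle\le\langle e,x-s\rangle+\|v^*\|\operatorname{dist}(x,\Omega). \tag{6}$$

*Proof.* Monotonicity of $T$ and convexity of the $g_i$ give, for any $v'\in T(x')$,

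$$\langle e-v',x-x'\rangle\ge\langle\lambda,g(x)-g(x')\rangle. \tag{7}$$

Taking $(x',v')=(s,v^*)$ yields (6), because $\langle v^*,x-s\rangle\ge\langle v^*,x-P_\Omega x\rangle$.

For (5), let $e'=R_t(x+e)$ and $x'=x+e-e'$. Write $e'=v'+q$ with $v'\in T(x')$ and $q\in N_{\Omega_t}(x')$. Since $x\in\Omega_t$, we have $\langle q,x-x'\rangle\le0$. Then (7) and $g(x')\le t$ give

$$-\|e-e'\|^2=\langle e-e',x-x'\rangle\ge\langle\lambda,g(x)-t\rangle.\qquad\square$$

**Proposition 2.4.** *The following statements hold.*

1. *$z\in\mathcal A$ if and only if $\liminf_{t\to0}\|R_tz\|=0$.*
2. *Along any fixed sequence or curve of positive vectors $t\to0$, the set $Z:=\{z\mid R_tz\to0\}$ is closed and convex, and $\mathcal S\subseteq Z\subseteq\mathcal A$.*
3. *The map $(t,z)\mapsto R_tz$ is continuous.*

*Proof.* 1. If $t^k\to0$ and $R_{t^k}z\to0$, the triples (4) show that $z\in\Omega$ and $z\in\mathcal A$. Conversely, take admissible triples with $x^k\to z\in\Omega$ and $e^k\to0$. Put

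$$t^k_i:=g_i(x^k)_++\frac1{k(1+\|\lambda^k\|_1)}.$$

Then $t^k\to0$, and (5) gives $R_{t^k}(x^k+e^k)\to0$. By nonexpansiveness, $R_{t^k}z\to0$.

2. The set $Z$ is closed by nonexpansiveness, and $Z\subseteq\mathcal A$ by item 1. Let $z=(1-\sigma)a+\sigma b$ with $a,b\in Z$ and $0<\sigma<1$. Averaging (3) for the pairs $(z,a)$ and $(z,b)$ gives

$$(1-\sigma)\|R_tz-R_ta\|^2+\sigma\|R_tz-R_tb\|^2\le(1-\sigma)\langle R_ta,a-z\rangle+\sigma\langle R_tb,b-z\rangle\to0.$$

So $z\in Z$.

For $s\in\mathcal S$, apply (6) to the triple (4) with $z=s$. This gives

$$\|x-s\|^2\le\|v^*\|\operatorname{dist}(x,\Omega)\le\|v^*\|\,\|x-s\|.$$

Thus $x$ stays bounded. Its cluster points as $t\to0$ lie in $\Omega$, so $\operatorname{dist}(x,\Omega)\to0$. Hence $R_ts=s-x\to0$.

3. Fix $z$ and $\bar t>0$. Choose $v'\in T(x')$ with $g(x')\le\bar t/4$. For $t\ge\bar t/2$, inequality (7) shows that the triple (4) satisfies

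$$\tfrac14\langle\lambda,\bar t\rangle\le\langle z-x-v',x-x'\rangle\le\tfrac14\|z-x'-v'\|^2 .$$

So $\|\lambda\|$ is bounded by a constant $K$ independent of such $t$. By (5), $\|R_{t'}z-R_tz\|^2\le K\|t'-t\|$ whenever $t'\ge t\ge\bar t/2$. Comparing $\bar t$ and a nearby vector with their componentwise minimum proves continuity in $t$. Joint continuity follows from nonexpansiveness. $\square$

## 3 AGP for general data

Recall that an $F_\sigma$ set is a countable union of closed sets. Consider the following properties of a pair $(S,A)$ of possibly empty subsets of $\mathbb R^n$.

- **(a)** $S$ is a convex $F_\sigma$ set.
- **(b)** $A$ is closed, $S\subseteq A$, and $[s,a]\subseteq A$ for all $s\in S$ and $a\in A$.
- **(c)** $A$ is not the disjoint union of a nonempty compact set and a nonempty closed set.
- **(d)** Either $A=S$, or $A$ lies in a hyperplane.
- **(e)** If $n\le2$, then $A$ is convex.

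When $S\ne\emptyset$, properties (c) and (e) follow from the others.

**Theorem 3.1.** *The pair $(\mathcal S,\mathcal A)$ satisfies (a)–(e).*

*Proof.* We may assume $\mathcal A\ne\emptyset$.

(a) The set $\mathcal S$ is the projection of $\{(x,v)\mid v\in T(x),\ -v\in N_\Omega(x)\}$. The latter set is closed and convex [4, Proposition 3.1 and Corollary 3.7].

(b) By Proposition 2.4, each $a\in\mathcal A$ lies in a convex set $Z$ with $\mathcal S\subseteq Z\subseteq\mathcal A$.

(c) Suppose $\mathcal A=A_1\cup A_2$ is such a decomposition, with $A_1$ compact. Take a bounded open set $V\supseteq A_1$ whose closure misses $A_2$. The compact set $\partial V$ misses $\mathcal A$. By Proposition 2.4(1) and nonexpansiveness, there are $c,\tau>0$ with $\|R_tz\|\ge c$ for $z\in\partial V$ and $t\in(0,\tau)^p$. By Proposition 2.4(3), the Brouwer degree $\deg(R_t,V,0)$ is the same for all these $t$.

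Given $a\in\mathcal A$, choose $t\in(0,\tau)^p$ with $R_ta$ so small that

$$\langle R_tz,z-a\rangle\ge\|R_tz-R_ta\|^2+\langle R_ta,z-a\rangle>0\qquad\forall z\in\partial V. \tag{8}$$

The linear homotopy from $R_t$ to $z\mapsto z-a$ has no zero on $\partial V$. So the degree is $1$ if $a\in A_1$ and $0$ if $a\in A_2$, a contradiction.

(d) The convex set $E:=\overline D\cap\Omega$ contains $\mathcal A$. If $E$ has empty interior, it lies in a hyperplane. Otherwise $T$ is bounded on a ball in $D$ with center $z_0\in\Omega$ and radius $r>0$. Take admissible triples with $x^k\to a\in\mathcal A$ and $e^k\to0$, and let $v^k=e^k-\sum_i\lambda_i^k\nabla g_i(x^k)$. Convexity gives $\langle v^k,z_0-x^k\rangle\ge\langle e^k,z_0-x^k\rangle$. For $\|h\|<r$ and $w\in T(z_0+h)$, monotonicity then gives

$$\langle v^k,h\rangle\le\langle w,z_0+h-x^k\rangle-\langle e^k,z_0-x^k\rangle .$$

So $\{v^k\}$ is bounded, and $a\in\mathcal S$ by Theorem 2.1.

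(e) By (a) and the proof of (d), we may assume that $E$ lies in a line. Suppose $a,b\in\mathcal A$ and $z\in[a,b]\setminus\mathcal A$. Then $\|R_tz\|\ge c>0$ for all small $t$. As in (8), $\langle R_tz,b-a\rangle$ is positive when $R_ta$ is small and negative when $R_tb$ is small. By continuity it vanishes along some sequence $t^k\to0$.

The convex set $\overline D\cap\Omega_{t^k}$ contains $z$ and $z-R_{t^k}z$. It therefore contains $z-cR_{t^k}z/\|R_{t^k}z\|$. A cluster point of these points lies in $E$ but not on the line through $a$ and $b$, a contradiction. $\square$

**Remark 3.2.** If $T=\partial h$ is a subdifferential and $s\in\mathcal S$, then $\mathcal A=\mathcal S$. Indeed, admissible triples satisfy $h(x)\le h(s)+\langle e,x-s\rangle$, so $h(a)\le h(s)$ for $a\in\mathcal A$. This forces $\langle v^*,a-s\rangle=0$ and $v^*\in\partial h(a)$. The solvable examples below with $\mathcal A\ne\mathcal S$ thus have no counterpart in convex optimization.

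We now prepare the converse of Theorem 3.1. We work with points $(x,y)\in\mathbb R^m\times\mathbb R^p$ and the linear constraints $g_i(x,y)=y_i$. For $y\ge0$ and every $\gamma$,

$$\rho\big((x,y),(u,w),\gamma\big)=-(u,w_+). \tag{9}$$

Write $U:=\{(x,y)\mid y>0\}$ and $y^{-1}:=(1/y_1,\dots,1/y_p)$. A positive function $\theta$ of $y>0$ will be called a *weight* if

$$|\log\theta(y)-\log\theta(y')|\le\frac1p\sum_{i=1}^p|\log y_i-\log y_i'|.$$

The next lemma allows the attraction toward a convex set to be switched on and off as $y\to0$, without losing monotonicity.

**Lemma 3.3.** *Let $C\subseteq\mathbb R^m$ be nonempty, closed and convex, and let $\theta$ be a weight. Then*

$$F_{C,\theta}(x,y):=\theta(y)\Big(x-P_Cx,\ -\frac{\operatorname{dist}(x,C)^2}{2p}\,y^{-1}\Big)$$

*is monotone on $U$.*

*Proof.* Take $(x,y),(x',y')\in U$. Let $d,d'$ be the distances of $x,x'$ from $C$, and let $\theta,\theta'$ be the two values of the weight. Put $\alpha=\frac1p\sum_iy_i'/y_i$ and $\beta=\frac1p\sum_iy_i/y_i'$.

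From $\langle x-P_Cx,P_Cx-P_Cx'\rangle\ge0$ we get $\langle x-P_Cx,x-x'\rangle\ge d^2-dd'$. The same holds with the points exchanged. Therefore

$$\langle F_{C,\theta}(x,y)-F_{C,\theta}(x',y'),(x-x',y-y')\rangle\ge\frac{\theta(1+\alpha)}2d^2+\frac{\theta'(1+\beta)}2d'^2-(\theta+\theta')dd'.$$

This quadratic form is nonnegative if $(1+\alpha)(1+\beta)\ge2+\theta/\theta'+\theta'/\theta$. The Cauchy–Schwarz inequality gives $\alpha\beta\ge1$. With $h_i=|\log(y_i/y_i')|$, we also have

$$\alpha+\beta=\frac2p\sum_i\cosh h_i\ge2\cosh\Big(\frac1p\sum_ih_i\Big)\ge\frac\theta{\theta'}+\frac{\theta'}\theta.\qquad\square$$

A second field will fix the solution set. It is built from a convex function with prescribed domain.

**Lemma 3.4.** *Every nonempty convex $F_\sigma$ set $S\subseteq\mathbb R^m$ is the effective domain of a lower semicontinuous convex function $f\ge0$. If $S$ is semialgebraic, $f$ can be taken semialgebraic.*

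*Proof.* Write $S=\bigcup_{j\ge1}K_j$ with $K_j$ closed, and put $\varphi(x)=\|x\|^2+\inf\{j\mid x\in K_j\}$.

In the semialgebraic case, write $S$ instead as a finite union of locally closed semialgebraic sets $S_j$. Put $\varphi=\|\cdot\|^2+\min_j\varphi_j$, where $\varphi_j=1/\operatorname{dist}(\cdot,\overline{S_j}\setminus S_j)$ on $S_j$ and $\varphi_j=+\infty$ elsewhere. Here $\varphi_j=0$ on $S_j$ if $S_j$ is closed.

In both cases $\varphi$ is lower semicontinuous, grows superlinearly, and has domain $S$. Its convex hull $f$ is then lower semicontinuous with domain $\operatorname{conv}S=S$ [13, Corollary 3.47]. By the theorems of Carathéodory and Tarski–Seidenberg, $f$ is semialgebraic when $\varphi$ is. $\square$

Fix such $S$ and $f$, and a point $s_0\in S$. Let $\delta:(0,\infty)\to(0,\infty)$ be concave and continuously differentiable, with $\delta(\tau)\to0$ and $\delta(\tau)/\tau\to\infty$ as $\tau\downarrow0$. Define

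$$L(x,\tau):=\min_{z\in S}\Big\{\tau f(z)+\frac{\delta(\tau)}2\|x-z\|^2\Big\},\qquad\tau>0.$$

This is $\tau$ times the Moreau envelope of $f$ with parameter $\tau/\delta(\tau)$. So $L$ is continuously differentiable and convex in $x$, and $L(x,\tau)/\tau\to f(x)$ as $\tau\downarrow0$. It is nonnegative, and it is concave in $\tau$, being a minimum of concave functions.

Comparison with $z=s_0$ gives $L=O(\delta(\tau))$ as $\tau\downarrow0$, uniformly for bounded $x$. The minimizer $z$ therefore stays bounded, and $\nabla_xL=\delta(\tau)(x-z)$. Together with concavity this gives, uniformly for bounded $x$,

$$\|\nabla_xL(x,\tau)\|=O(\delta(\tau)),\qquad0\le\partial_\tau L(x,\tau)\le L(x,\tau)/\tau=O(\delta(\tau)/\tau). \tag{10}$$

Concavity also gives, for every $x$,

$$\lim_{\tau\downarrow0}\partial_\tau L(x,\tau)=f(x)\in[0,\infty]. \tag{11}$$

The function $\sum_iL(x,y_i)$ is convex in $x$ and concave in $y$. Hence the field

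$$G(x,y):=\Big(\sum_i\nabla_xL(x,y_i),\,-\partial_\tau L(x,y_1),\dots,-\partial_\tau L(x,y_p)\Big)$$

is continuous and monotone on $U$.

**Proposition 3.5.** *Let $C_j\supseteq S$ be finitely or countably many closed convex sets. Let $\theta_j$ be weights with $\sum_j\theta_j(1,\dots,1)<\infty$. Assume that:*

1. *$\max_j\theta_j(y)=1$ for all small $y>0$;*
2. *for each $j$, the sum $\sum_{l:\,C_l\ne C_j}\theta_l(y)$ tends to zero along some sequence $y\to0$.*

*Then $F:=G+\sum_jF_{C_j,\theta_j}$ is continuous on $U$. It is the restriction to $U$ of a maximal monotone operator $T$ with domain in $\overline U$ such that, for the constraints $y\le0$ and every $\gamma$,*

$$\mathcal S=S\times\{0\},\qquad\mathcal A_\gamma=\overline{\textstyle\bigcup_jC_j}\times\{0\}.$$

*If $F$ is semialgebraic, so is $T$.*

*Proof.* The series converges locally uniformly, by the definition of a weight and the bound $\operatorname{dist}(x,C_j)\le\|x-s_0\|$. So $F$ is continuous and monotone. Define

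$$T(z):=\{v\mid\langle v-F(z'),z-z'\rangle\ge0\ \ \forall z'\in U\}\qquad\text{for }z\in\overline U, \tag{12}$$

and $T(z):=\emptyset$ otherwise. The graph of $T$ is closed, and it is semialgebraic if $F$ is. Letting $z'$ approach $z\in U$ from every direction shows that $T(z)=\{F(z)\}$ on $U$.

*Monotonicity.* Let $v_i\in T(z_i)$ for $i=0,1,2$, with $z_0\in U$. Put $\sigma_0=\epsilon\in(0,1)$, $\sigma_1=\sigma_2=(1-\epsilon)/2$ and $z'=\sum_i\sigma_iz_i\in U$. When the three inequalities (12) are averaged, the terms with $F(z')$ cancel. We get $\sum_i\sigma_i\langle v_i,z_i-z'\rangle\ge0$. Letting $\epsilon\downarrow0$ gives $\langle v_1-v_2,z_1-z_2\rangle\ge0$.

*Maximality.* For $s\in S$ we have $F(s,y)=G(s,y)$. By (10), (11) and closedness of the graph, $(0,-f(s),\dots,-f(s))\in T(s,0)$. This vector shows that $(s,0)\in\mathcal S$. By (12), we may add to it any element of $\{0\}\times\mathbb R^p_-$ without leaving $T(s,0)$. So a pair $((x,y),v)$ that is monotonically related to the graph of $T$ must have $y\ge0$. It then belongs to the graph by (12).

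*The solution set.* Suppose $(u,w)\in T(x,y)$ and $J:=\{i\mid y_i=0\}$ is nonempty. In (12), take for $z'$ the point obtained by replacing these zero coordinates with $\tau>0$. The $y$-components of every $F_{C_j,\theta_j}$ are nonpositive, so

$$\sum_{i\in J}w_i\le-|J|\,\partial_\tau L(x,\tau).$$

By (11), $f(x)<\infty$. Thus every point of $D\setminus U$ has $x\in S$. In particular $D\cap\Omega=S\times\{0\}=\mathcal S$.

*The AGP set.* Let $(x^k,y^k)$ and $(u^k,w^k)$ satisfy (2), with limit in $\Omega$. The limit has the form $(x,0)$, and $u^k\to0$ by (9). If $(x^k,y^k)\notin U$ infinitely often, then $x\in\overline S\subseteq C_1$. Otherwise use (10) and the inequality $\langle x^k-P_{C_j}x^k,x^k-s_0\rangle\ge\operatorname{dist}(x^k,C_j)^2$. They give

$$\sum_j\theta_j(y^k)\operatorname{dist}(x^k,C_j)^2\le\langle u^k,x^k-s_0\rangle+o(1)\to0.$$

By assumption 1, $x\in\overline{\bigcup_jC_j}$.

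Conversely, let $x\in C_j$. Along the sequence of assumption 2, $F(x,y)=(u,w)$ satisfies $u\to0$ and $w\le0$. By (9), $(x,0)\in\mathcal A_\gamma$. Since $\mathcal A_\gamma$ is closed, the proof is complete. $\square$

For problems without solutions we need an elementary topological fact.

**Lemma 3.6.** *Let $A\subseteq\mathbb R^m$ be closed and $a_0\in A$. Suppose that $A$ is convex, or that $m\ge2$ and $A$ satisfies (c). Then there are $1$-Lipschitz loops $c_k:[0,b_k]\to\mathbb R^m$ based at $a_0$, with $b_k\ge1$, such that $A$ is the set of limits in $\mathbb R^m$ of sequences $c_{k_j}(\tau_j)$ with $k_j\to\infty$.*

*Proof.* Let $c_k$ be a polygonal loop through $a_0$ and the first $k$ terms of a dense sequence in $A$. If $A$ is convex, the loop lies in $A$. In the other case, (c) says that the closure of $A$ in the sphere $\mathbb R^m\cup\{\infty\}$ is connected. Its open spherical $1/k$-neighborhood is connected. Since $m\ge2$, it remains connected when $\infty$ is deleted. Draw $c_k$ inside this open set. $\square$

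**Theorem 3.7.** *Every pair $(S,A)$ of subsets of $\mathbb R^n$ satisfying (a)–(e) equals $(\mathcal S,\mathcal A)$ for some maximal monotone operator on $\mathbb R^n$ and one affine constraint.*

*Proof.* If $A=S$, take $g\equiv-1$, with $T=N_S$ when $S\ne\emptyset$ and $T$ a nonzero constant when $S=\emptyset$. Otherwise a rigid motion places $A$ in $\mathbb R^m\times\{0\}$, where $m=n-1$. We regard $S$ and $A$ as subsets of $\mathbb R^m$ and take $p=1$.

*Case $S\ne\emptyset$.* Take a dense sequence $\{a_j\}$ in $A$ in which every term is repeated infinitely often. Put $C_j:=\overline{\operatorname{conv}}(S\cup\{a_j\})$. By (a) and (b), $C_j\subseteq A$, so $\overline{\bigcup_jC_j}=A$. Choose numbers $\eta_1=1/2$ and $0<\eta_{j+1}\le\eta_j^4$, and set

$$\theta_j(y):=\min\Big\{\frac y{\eta_{j+1}},\,1,\,\frac{\eta_j}y\Big\},\qquad\delta(\tau):=\sum_j\frac{\tau\eta_j}{\tau+\eta_j},\qquad\tau_j:=\sqrt{\eta_{j+1}}.$$

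The function $\delta$ has the required properties. The $\theta_j$ are summable weights, and $\theta_j=1$ on $[\eta_{j+1},\eta_j]$. Moreover,

$$\sum_{l\ne j}\theta_l(\tau_j)\le\tau_j\sum_{l<j}\frac1{\eta_{l+1}}+\frac1{\tau_j}\sum_{l>j}\eta_l\le\frac{2\tau_j}{\eta_j}+2\tau_j\le\frac{3\tau_j}{\eta_j}\to0. \tag{13}$$

Each set $C_j$ recurs infinitely often, so Proposition 3.5 applies.

*Case $S=\emptyset$.* By (c) and (e), Lemma 3.6 applies. Concatenating its loops gives a $1$-Lipschitz curve $c:[0,\infty)\to\mathbb R^m$ whose cluster points, as the parameter tends to infinity, form $A$. Define $T$ with domain $U$ by

$$T(x,y):=\big(x-c(1/y),\,-y^{-3}\big).$$

Let $\Delta$ denote the difference between the values at two points $(x,y)$ and $(x',y')$. Then

$$\langle\Delta T,(\Delta x,\Delta y)\rangle\ge-\frac14\|\Delta c\|^2+\frac{3(\Delta y)^2}{(yy')^2}\ge0.$$

The map $I+T$ is onto, as one sees by solving first for $y$ and then for $x$. So $T$ is maximal monotone. Its domain misses $\Omega$, so $\mathcal S=\emptyset$. By (9), $\mathcal A=A\times\{0\}$. $\square$

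The freedom left in the numbers $\eta_j$ shows that the boundedness assumption in Theorem 2.1 is sharp.

**Corollary 3.8.** *Let $(S,A)$ be a pair in $\mathbb R^m$ satisfying (a) and (b), with $S\ne\emptyset$. Let $\omega(\tau)\to\infty$ as $\tau\downarrow0$. For the constraint $y\le0$ in $\mathbb R^m\times\mathbb R$, there is a maximal monotone $T$ with $\mathcal S=S\times\{0\}$ and $\mathcal A=A\times\{0\}$ such that every point of $\mathcal A$ is a limit of points $z^k=(x^k,y^k)$ with*

$$y^k>0,\qquad v^k\in T(z^k),\qquad\|v^k\|\le\omega(y^k),\qquad\|\rho(z^k,v^k,0)\|\le y^k\omega(y^k),\qquad\rho(z^k,v^k,0)\to0. \tag{14}$$

*Proof.* In the preceding construction, choose $\eta_{j+1}$ so small that $\omega(\tau_j)\ge j/\eta_j$. Note that $\delta(\tau_j)/\tau_j\le j+2\tau_j\le1/\eta_j$. Given $a\in A$, take a subsequence of $\{a_j\}$ converging to $a$. The field $F_{C_j,\theta_j}$ vanishes at $(a_j,\tau_j)$. By (10) and (13), the vectors $F(a_j,\tau_j)=(u_j,w_j)$ satisfy

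$$\|u_j\|=O(\tau_j/\eta_j),\qquad0\le-w_j=O(1/\eta_j)$$

along the subsequence. With (9), this gives (14) for large $j$. $\square$

**Remark 3.9.** Neither estimate in (14) can hold with a bounded $\omega$ at a point outside $\mathcal S$. For the first, this is Theorem 2.1. For the second, Proposition 2.2 gives admissible triples with $\|e^k\|=O(y^k)$. Then (6) gives $\lambda^ky^k=O(y^k)$, so $\{v^k\}$ is again bounded.

## 4 AGP for semialgebraic data

In this section the graphs of $T$ and $g$ are semialgebraic. We use two standard results [5]. By the Tarski–Seidenberg theorem, a set defined from semialgebraic data by a first-order formula is semialgebraic. By the curve selection lemma, each point in the closure of a semialgebraic set is the value at $0$ of a real analytic curve that lies in the set for small positive parameters.

**Theorem 4.1.** *Assume that $T$ and $g$ are semialgebraic and $\mathcal S\ne\emptyset$. Then $\mathcal S$ is semialgebraic, and $\mathcal A$ is a finite union of closed convex semialgebraic sets, each containing $\mathcal S$. If $p=1$, then $\mathcal A$ is convex.*

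*Proof.* The set $\mathcal S$ and the map $(t,z)\mapsto R_tz$ are semialgebraic. For a vector $\nu$ of $p$ positive integers, write $\tau^\nu=(\tau^{\nu_1},\dots,\tau^{\nu_p})$ and put

$$Z_\nu:=\{z\mid R_{\tau^\nu}z\to0\text{ as }\tau\downarrow0\}.$$

Each $Z_\nu$ is semialgebraic. By Proposition 2.4 it is closed and convex, and $\mathcal S\subseteq Z_\nu\subseteq\mathcal A$. We show that these sets cover $\mathcal A$ and that only finitely many are distinct.

Let $z\in\mathcal A$. By Proposition 2.4(1), the origin is in the closure of $\{(t,\epsilon)\mid t>0,\ \|R_tz\|<\epsilon\}$. Curve selection gives a curve $t(\tau)$ with $R_{t(\tau)}z\to0$ and

$$t_i(\tau)=c_i\tau^{\nu_i}(1+o(1)),$$

where $c_i>0$ and the $\nu_i$ are positive integers. Take $\kappa>\max\{1,c_1,\dots,c_p\}$ and put $t'(\tau):=(\kappa\tau)^\nu$. For some constant $K$ and all small $\tau$,

$$t(\tau)\le t'(\tau)\le Kt(\tau).$$

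Let $(x,e,\lambda)$ be a triple (4) for $z$ and $t(\tau)$. Then $e\to0$ and $x\to z\in\Omega$. Since a solution exists, (6) gives $\langle\lambda,t(\tau)\rangle=\langle\lambda,g(x)\rangle\to0$. Now (5), applied with $t'(\tau)$, gives

$$\|R_{t'(\tau)}z-e\|^2\le\langle\lambda,t'(\tau)-t(\tau)\rangle\le K\langle\lambda,t(\tau)\rangle\to0.$$

Hence $z\in Z_\nu$.

Next, whether $\|R_tz\|<\epsilon$ is determined by the signs of finitely many polynomials in $(z,\epsilon,t)$. Write each of them as

$$q(z,\epsilon,t)=\sum_{\alpha\in\Lambda}q_\alpha(z,\epsilon)\,t_1^{\alpha_1}\cdots t_p^{\alpha_p},$$

with a common finite set $\Lambda$ of exponents. Call $\nu$ and $\nu'$ equivalent if $\langle\alpha-\beta,\nu\rangle$ and $\langle\alpha-\beta,\nu'\rangle$ have the same sign in $\{-,0,+\}$ for all $\alpha,\beta\in\Lambda$. There are finitely many classes, and there is only one when $p=1$.

Fix $(z,\epsilon)$. To find the sign of $q(z,\epsilon,\tau^\nu)$ for small $\tau>0$, group the exponents by the value of $\langle\alpha,\nu\rangle$, in increasing order, and add the coefficients in each group. The sign is that of the first nonzero sum, or zero if there is none. The groups and their order depend only on the class of $\nu$. So does the truth of the statement "$\|R_{\tau^\nu}z\|<\epsilon$ for all small $\tau$". Thus equivalent vectors give the same set $Z_\nu$. $\square$

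The converse holds with linear constraints, once the ambient dimension is allowed to grow by two.

**Theorem 4.2.** *Let $S\subseteq\mathbb R^m$ be nonempty, convex and semialgebraic. Let $C_1,\dots,C_r\supseteq S$ be closed, convex and semialgebraic. There is a semialgebraic maximal monotone operator on $\mathbb R^m\times\mathbb R^2$ such that, for the constraints $y_1\le0$ and $y_2\le0$,*

$$\mathcal S=S\times\{0\},\qquad\mathcal A=(C_1\cup\dots\cup C_r)\times\{0\}.$$

*If $r=1$, one additional variable and one constraint suffice.*

*Proof.* Apply Proposition 3.5 with a semialgebraic $f$ and with $\delta(\tau)=\sqrt\tau$. For the last assertion take $p=1$ and $\theta_1\equiv1$. In general take $p=2$ and

$$\mu_j(y):=y_1^{j/(2r)}y_2^{1/(2j)},\qquad\theta_j:=\frac{\mu_j}{\max_l\mu_l}.$$

The function $\log\theta_j$ is a minimum of linear forms in $(\log y_1,\log y_2)$ whose coefficients have absolute value at most $1/2$. So $\theta_j$ is a semialgebraic weight, and $\max_j\theta_j=1$.

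On the curve $y=(\tau^r,\tau^{j^2})$ we have $\mu_l(y)=\tau^{(l+j^2/l)/2}$. The exponent is smallest exactly for $l=j$. Hence $\theta_l\to0$ along this curve for every $l\ne j$, as required. $\square$

**Remark 4.3.** The region $|x_1|^{2/3}+|x_2|^{2/3}\le1$ is closed, semialgebraic and star-shaped about the origin. By Theorem 3.7 it is the AGP set of a uniquely solvable problem in $\mathbb R^3$. No convex subset of it contains two points of the same boundary arc. By Theorem 4.1 it is not the AGP set of a solvable semialgebraic problem, whatever the dimension and the number of constraints.

**Remark 4.4.** The finiteness assertion of Theorem 4.1 fails without solvability. For $m=p=2$, put $\sigma=y_1/(y_1+y_2)$ and define $T$ with domain $U$ by $T(x,y)=(x-(\sigma,\sigma^2),-y^{-1})$. With $h_i=\log(y_i/y_i')$ we have $|\Delta\sigma|\le|h_1-h_2|/4$. Therefore

$$\langle\Delta T,(\Delta x,\Delta y)\rangle\ge-\tfrac54(\Delta\sigma)^2+h_1^2+h_2^2\ge0.$$

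Since $I+T$ is onto, $T$ is maximal monotone. By (9), its AGP set for the constraints $y\le0$ is the parabolic arc $\{(\sigma,\sigma^2,0,0)\mid0\le\sigma\le1\}$.

## 5 AGP for negative values of the parameter

The sufficiency statement in Theorem 2.1 allows any single value of $\gamma$. Without boundedness the choice matters. For $\gamma<0$, property (b) can fail even for a strongly monotone operator.

**Theorem 5.1.** *Let $m\ge2$, and let $A\subseteq\mathbb R^m$ be a closed set that contains $0$ and satisfies (c). There is a strongly monotone, maximal monotone operator on $\mathbb R^m\times\mathbb R^2$ such that, for the constraints $\pm y_1\le0$ and $\pm y_2\le0$,*

$$\mathcal S=\mathcal A_0=\{0\},\qquad\mathcal A_\gamma=A\times\{0\}\quad\text{for every }\gamma<0.$$

*Proof.* Take the loops $c_k:[0,b_k]\to\mathbb R^m$ of Lemma 3.6, based at $0$. Let $B\subset\mathbb R^2$ be a closed disc with $0$ on its boundary. Choose pairwise disjoint caps $B\cap\{\ell_k\ge0\}$ that miss $0$ and converge to it. Here the $\ell_k$ are affine functions, scaled so that $\max_B\ell_k=b_k$. For $y\in B$ put

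$$c(y):=\sum_kc_k(\ell_k(y)_+),\qquad\psi(y):=\frac12\|y\|^2+\frac12\sum_k\ell_k(y)_+^2,$$

and let $\psi=+\infty$ outside $B$. Each sum has at most one nonzero term, and $\psi$ is convex and lower semicontinuous. Define

$$T(x,y):=\{x-c(y)\}\times\partial\psi(y)\quad\text{for }y\in B,$$

and $T(x,y):=\emptyset$ otherwise.

Let $w\in\partial\psi(y)$ and $w'\in\partial\psi(y')$. Removing finitely many of the smooth terms of $\psi$ leaves a convex function. Hence

$$\langle\Delta w,\Delta y\rangle\ge\|\Delta y\|^2+\sum_k\big(\ell_k(y)_+-\ell_k(y')_+\big)^2\ge\|\Delta y\|^2+\tfrac12\|\Delta c\|^2.$$

The last step uses that at most two terms are nonzero and that the $c_k$ are $1$-Lipschitz. Also $\langle\Delta x-\Delta c,\Delta x\rangle\ge\frac12\|\Delta x\|^2-\frac12\|\Delta c\|^2$. So $T$ is strongly monotone with modulus $1/2$. It is maximal because $I+T$ is onto.

We have $0\in T(0)$, so $0\in\mathcal S$. Strong monotonicity gives $\langle e,z\rangle\ge\frac12\|z\|^2$ for every admissible triple $(z,e,\lambda)$. Thus $\mathcal S=\mathcal A_0=\{0\}$.

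Now let $\gamma<0$ and $\|y\|<|\gamma|$. Then $\Omega((x,y),\gamma)$ is the product of $\mathbb R^m$ and the coordinate rectangle with opposite corners $0$ and $y$. For every element of $T(x,y)$, the $x$-component of $\rho$ is $c(y)-x$, and its $y$-component has norm at most $\|y\|$. So $(x,0)\in\mathcal A_\gamma$ if and only if $x=\lim c(y^j)$ for some $y^j\to0$ with $\partial\psi(y^j)\ne\emptyset$.

Such a sequence meets each cap only finitely often, and $c=0\in A$ outside the caps. The limit therefore lies in $A$. Conversely, $\partial\psi$ is nonempty on the interior of $B$, where $\ell_k$ takes every value in $[0,b_k)$. By Lemma 3.6, every point of $A$ is such a limit. $\square$

## References

[1] Andreani, R., Haeser, G., and Martínez, J. M. On sequential optimality conditions for smooth constrained optimization. *Optimization 60* (2011), 627–641.

[2] Andreani, R., Martínez, J. M., Ramos, A., and Silva, P. J. S. Strict constraint qualifications and sequential optimality conditions for constrained optimization. *Math. Oper. Res. 43* (2018), 693–717.

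[3] Attouch, H., Baillon, J.-B., and Théra, M. Variational sum of monotone operators. *J. Convex Anal. 1* (1994), 1–29.

[4] Bauschke, H. H., Boţ, R. I., Hare, W. L., and Moursi, W. M. Attouch–Théra duality revisited: paramonotonicity and operator splitting. *J. Approx. Theory 164* (2012), 1065–1084. Cited from the version arXiv:1110.4877.

[5] Bochnak, J., Coste, M., and Roy, M.-F. *Real algebraic geometry.* Springer-Verlag, Berlin, 1998.

[6] Brézis, H., Crandall, M. G., and Pazy, A. Perturbations of nonlinear maximal monotone sets in Banach space. *Comm. Pure Appl. Math. 23* (1970), 123–144.

[7] Eckstein, J., and Svaiter, B. F. A family of projective splitting methods for the sum of two maximal monotone operators. *Math. Program. 111* (2008), 173–199.

[8] Gárciga Otero, R., and Svaiter, B. F. A new condition characterizing solutions of variational inequality problems. Preprint, June 12, 2005.

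[9] Haeser, G., and Schuverdt, M. L. On approximate KKT condition and its extension to continuous variational inequalities. *J. Optim. Theory Appl. 149* (2011), 528–539.

[10] Martínez, J. M., and Svaiter, B. F. A practical optimality condition without constraint qualifications for nonlinear programming. *J. Optim. Theory Appl. 118* (2003), 117–133.

[11] Passty, G. B. The parallel sum of nonlinear monotone operators. *Nonlinear Anal. 10* (1986), 215–227.

[12] Rockafellar, R. T. Local boundedness of nonlinear, monotone operators. *Michigan Math. J. 16* (1969), 397–407.

[13] Rockafellar, R. T., and Wets, R. J.-B. *Variational analysis.* Springer-Verlag, Berlin, 1998.
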